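\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\pmb\theta}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\hp}{\widehat\pi_n}
\newcommand{\bp}{\overline\pi_n}
\newcommand{\tp}{\widetilde\pi_n}

\title{Exact lower bounds for the Hellinger risk in multivariate mixtures of power series distributions under conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balabdaoui, Besdziek and Wang showed that the non-parametric maximum likelihood estimator (MLE) of a conditionally independent $d$-variate mixture of power series distributions has Hellinger error $O_{\mathbb P}((\log n)^{1+d/2}n^{-1/2})$. We determine how far this can be improved when $d$ is fixed and the mixing distribution lives on a compact set $K$ interior to the parameter space. Consider first a family with a finite radius of convergence and convergent coefficient ratios, such as the Geometric or Negative Binomial. The minimax squared Hellinger risk has order $(\log n)^d/n$ if $K$ is not pluripolar, and smaller order otherwise. For every non-pluripolar $K$, the MLE attains the minimax risk up to a factor $1+o(1)$, although it does not use $K$. For mixing densities bounded below on a box, we express the local minimax constant through elliptic integrals. For the Poisson family and non-pluripolar $K$, the minimax risk is asymptotic to $(\log n/\log\log n)^d/(8\,d!\,n)$, and both the MLE and the empirical estimator attain it. Finally, for all these families we construct a mixture with a single latent variable and known increasing Lipschitz links whose estimation already costs the full $d$-th power of the logarithmic factor.
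\end{abstract}

\section{Introduction}

\subsection{General scope and existing literature}

Mixture models are a standard way of describing counts collected from a heterogeneous population; see \cite{Lindsay}. When several counts are recorded for each individual, it is common to assume that they are independent given an unobserved variable. This is the conditional independence assumption, studied non-parametrically in \cite{HZ}. We ask how much it helps in estimating the joint probability mass function (pmf), and whether maximum likelihood extracts all of the benefit.

Our setting is that of Balabdaoui, Besdziek and Wang \cite{BBW}. A series $b(\theta)=\sum_{k\ge0}b_k\theta^k$ with positive coefficients and radius of convergence $R>0$ defines the power series distributions (PSDs) $f_\theta(k)=b_k\theta^k/b(\theta)$. The Poisson family has $b_k=1/k!$ and $R=\infty$. The Geometric and Negative Binomial families have $R=1$. Let $\Theta=\{\theta\ge0:b(\theta)<\infty\}^d$. For $\bk\in\mathbb N^d$ and $\bt\in\Theta$, write $b_{\bk}=\prod_jb_{k_j}$, $b(\bt)=\prod_jb(\theta_j)$ and $\bt^{\bk}=\prod_j\theta_j^{k_j}$. For a finite signed measure $Q$ on $\Theta$, put
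\[
\pi_Q(\bk)=\int f_{\bt}(\bk)\,dQ(\bt),\qquad f_{\bt}(\bk)=\frac{b_{\bk}\bt^{\bk}}{b(\bt)}.
\]
We observe $n$ independent vectors with pmf $\pi_0=\pi_{Q_0}$, where $Q_0$ is an unknown probability measure. The loss is $h^2(\pi,\pi_0)=\frac12\sum_{\bk}(\sqrt{\pi(\bk)}-\sqrt{\pi_0(\bk)})^2$.

Three estimators are compared in \cite{BBW}.
\begin{itemize}
\item \emph{The empirical estimator} $\bp$ consists of the observed frequencies.
\item \emph{The MLE} is $\hp=\pi_{\widehat Q_n}$, where $\widehat Q_n$ maximizes the likelihood over all probability measures on $\Theta$. A maximizer exists by \cite[Theorem 2]{BBW}, and we allow any choice of it.
\item \emph{The hybrid estimator} $\tp$ is proportional to $\bp$ on a cube $\{0,\dots,J\}^d$ and to $\hp$ outside it, with a common normalizing factor. Here $J$ is the smallest positive integer for which $\hp$ has mass at most $(\log(nd))^{-2-d}$ outside the cube.
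\end{itemize}
The main theorem of \cite{BBW} bounds $h(\hp,\pi_0)$ by $O_{\mathbb P}((\log(nd))^{1+d/2}n^{-1/2})$, and its authors express the belief that the logarithmic factor cannot be improved. Their univariate paper \cite{BBW1} leaves lower bounds for families other than the Poisson, starting with the Geometric, to future work.

For Poisson mixtures on a cube, the order of the minimax squared risk is known to be $(\log n/\log\log n)^d/n$. Jana, Polyanskiy and Wu \cite{JPW} obtained the upper bound by comparison with the empirical estimator. The lower bound is due to Polyanskiy and Wu \cite{PW} for $d=1$ and to Favaro and Fortini \cite{FF} for fixed $d$. For multivariate Gaussian mixtures with sub-Gaussian mixing distributions, Wang and Li \cite{WL} proved that the MLE has the minimax order. Zhang and Volgushev \cite{ZV} obtained the parametric rate at finite Gaussian and Poisson mixtures when the MLE is restricted to a compact set. All these bounds leave a constant factor undetermined.

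Our goal is a lower bound which the unrestricted MLE attains with the exact constant. We obtain one in every fixed dimension and for every non-pluripolar compact support $K\subset(0,R)^d$, provided that the family is Poisson or satisfies $b_{k+1}/b_k\to1/R>0$. The second case is the harder one. There the constant depends on $K$, so one might expect the MLE to lose something by not knowing $K$. It loses nothing to first order.

Several ingredients come from earlier work. Lower bounds based on the spectrum of the mixing operator appear in \cite{PW}, and the use of the van Trees inequality for exact constants follows \cite{GL}. Han, Mart\'inez Le\'on and Qian \cite{HMQ} compare the MLE with perturbed mixing distributions to prove local risk bounds. We compare it with perturbations of its own expectation. We also use Demailly's approximation by Bergman kernels \cite{Dem} and classical results on capacities and widths, which are stated where needed.

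\subsection{Organization of the paper}

Section \ref{sec:main} contains the lower bound and the proof that the MLE attains it. Section \ref{sec:const} computes the local constant on a box and compares it with that of the empirical estimator. Section \ref{sec:curve} gives the example with one latent variable. Four auxiliary proofs are in the Appendix.

\section{The minimax risk}\label{sec:main}

\subsection{Assumptions on the mixture model}

The following assumptions hold throughout.

\medskip\noindent\textbf{Assumption (B1).} One of two cases holds:
\begin{itemize}
\item[(F)] $R<\infty$ and $b_{k+1}/b_k\to1/R$;
\item[(P)] the family is Poisson.
\end{itemize}

\noindent\textbf{Assumption (B2).} The dimension $d\ge1$ is fixed, $K\subset(0,R)^d$ is a fixed non-empty compact set, and $Q_0$ belongs to the class $\cQ_K$ of probability measures on $K$.

\medskip
These imply Assumptions (A1)--(A4) of \cite{BBW}. Case (F) covers every family with finite $R$ allowed there. Unlike \cite{BBW}, we exclude parameters with a zero coordinate.

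A subset of $\mathbb C^d$ is \emph{pluripolar} if some plurisubharmonic function, not identically $-\infty$, equals $-\infty$ on it. Let $[F]$ be the largest absolute coefficient of a polynomial $F$, and $\deg F$ its total degree. By a theorem of Siciak \cite{Sic} (see \cite[Chapter 5]{Kli}), a compact $K\subset\R^d$ is not pluripolar if and only if there is $A>0$ such that
\begin{equation}\label{siciak}
[F]\le e^{A\deg F}\sup_K|F|\qquad\text{for all real polynomials }F.
\end{equation}
Sets with an interior point in $\R^d$ are not pluripolar. Finite sets, subsets of algebraic hypersurfaces and, for $d\ge2$, real-analytic arcs are pluripolar.

\subsection{A lower bound attained by the non-parametric MLE}

For a class $\mathcal C$ of mixing distributions and a pmf-valued estimator $\pi^*_n$, let
\[
\cR_n(\pi_n^*,\mathcal C)=\sup_{Q\in\mathcal C}\E_Q\,h^2(\pi_n^*,\pi_Q),\qquad
\cR_n(\mathcal C)=\inf_{\pi_n^*}\cR_n(\pi_n^*,\mathcal C).
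\]
The estimators in the infimum may use knowledge of $\mathcal C$.

\begin{theorem}\label{main}
Assume (B1) and (B2).
\begin{enumerate}
\item In case (F), if $K$ is not pluripolar, then
\[
\cR_n(\cQ_K)\asymp\frac{(\log n)^d}{n}\qquad\text{and}\qquad
\frac{\cR_n(\hp,\cQ_K)}{\cR_n(\cQ_K)}\longrightarrow1.
\]
\item In case (F), if $K$ is pluripolar, then $\cR_n(\hp,\cQ_K)=o((\log n)^d/n)$.
\item In case (P), if $K$ is not pluripolar, then
\[
\cR_n(\cQ_K)\sim\cR_n(\hp,\cQ_K)\sim\cR_n(\bp,\cQ_K)\sim
\frac1{8\,d!\,n}\Big(\frac{\log n}{\log\log n}\Big)^d.
\]
\end{enumerate}
All three statements remain true with $\tp$ in place of $\hp$.
\end{theorem}

\begin{rem}
In case (F), the exponent $1+d/2$ of \cite{BBW} can thus be lowered to $d/2$. On a non-pluripolar support, no estimator improves on the maximal risk of the MLE even by a constant factor. The hybrid estimator combines this property with the parametric $\ell_p$-rate proved in \cite{BBW}.
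\end{rem}

To prove the theorem, we express both the lower bound and the risk of the MLE through an effective dimension. We first fix some notation. In case (F) we rescale $\theta$ so that $R=1$. Choose $0<a<c<R$ with $K\subset[a,c]^d$. Let $L_n=\log n$ in case (F) and $L_n=\log n/\log\log n$ in case (P). Put
\[
m=\lceil C_0L_n\rceil,\qquad\Lambda=\{0,\dots,m\}^d,\qquad D=(m+1)^d.
\]
Here $C_0\ge1$ is so large that eventually $\pi_Q(\Lambda^c)\le n^{-3}$ for all $Q\in\cQ_K$ and, in case (F), $c^m\le1/n$. From now on $n$ is large, $Q_0$ may depend on $n$, and all estimates are uniform in $Q_0\in\cQ_K$.

Let $T=1$ in case (F) and $T=m$ in case (P). We call a sequence $t_n\ge1$ \emph{slow} if $\log t_n=o(m/\sqrt T)$. Powers of $m$ are slow, and so is $\exp(m^{1/4})$. We write $x\preceq y$ if $x\le t_ny$ for a slow sequence, and $x\approx y$ if also $y\preceq x$. In case (F) we have $n=e^{O(m)}$, and $b_{\bk}\approx1$ uniformly over $|\bk|:=\sum_jk_j=O(m)$.

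The set of well-populated cells and the standardization on it are
\[
S=\{\bk:n\pi_0(\bk)\ge m^{4d+4}\}\subset\Lambda,\qquad
\xi(\pi)=\Big(\frac{\sqrt n\,\pi(\bk)}{\sqrt{\pi_0(\bk)}}\Big)_{\bk\in S}\in\R^S.
\]
The vector $Z=\xi(\bp-\pi_0)$ is centered with covariance $I-ww^\top$, where $w=(\sqrt{\pi_0(\bk)})_{\bk\in S}$ and $|w|\le1$. Finally, put
\[
H(\pi,B)=4n\sum_{\bk\in B}\big(\sqrt{\pi(\bk)}-\sqrt{\pi_0(\bk)}\big)^2,\qquad
H(\pi)=H(\pi,\mathbb N^d)=8nh^2(\pi,\pi_0).
\]
Let $\Omega_n$ be the event that $H(\bp)\le m^{d+1}$ and all observations lie in $\Lambda$.

The first-order condition for the MLE is $\sum_{\bk}f_{\bt}(\bk)\bp(\bk)/\hp(\bk)\le1$ for all $\bt\in\Theta$, with $0/0=0$. Integrating it gives
\begin{equation}\label{kkt}
\sum_{\bk}\Big(\frac{\bp(\bk)}{\hp(\bk)}-1\Big)\big(\hp(\bk)-\pi_Q(\bk)\big)\ge0
\end{equation}
for every finite positive measure $Q$, whatever its total mass.

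\begin{lemma}\label{basic}
The following properties hold.
\begin{enumerate}
\item $n\pi_0(S^c)=O(m^{5d+4})$ and $\E H(\bp,S^c)=o(m^d)$.
\item If $H(\pi)\le4m^{d+1}$, then $\pi/\pi_0=1+O(m^{-3(d+1)/2})$ on $S$. Moreover $H(\pi,S)=|\xi(\pi-\pi_0)|^2+o(1)$ and $n\pi(S^c)=O(m^{5d+4})$.
\item $\mathbb P(\Omega_n)\to1$, $\E[(H(\bp)+|Z|^2)\mathbb I_{\Omega_n^c}]=o(m^d)$ and $\E H(\bp)=|S|+o(m^d)$.
\item For $x,y,q\ge0$ with $x>0$ or $x=y=0$,
\begin{equation}\label{elem}
(y/x-1)(x-q)\le2(\sqrt y-\sqrt q)^2-\tfrac12(\sqrt x-\sqrt q)^2.
\end{equation}
Consequently $H(\hp)\le4H(\bp)$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The last inequality is a version of the comparison used in \cite{JPW}.

We now define the effective dimension. A probability measure $\nu$ on $\Theta$ is a \emph{neighbor} of $Q_0$ if it is carried by $[0,T]^d$ and $H(\pi_\nu)\le4m^{d+1}$. It need not be carried by $K$. On the space $\cP$ of real polynomials $F=\sum_{\bk\in\Lambda}F_{\bk}\bt^{\bk}$, put
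\[
\|F\|^2=\sum_{\bk\in\Lambda}F_{\bk}^2\,\frac{\pi_0(\bk)\vee n^{-1}}{b_{\bk}^2},\qquad
p_\nu(F)=\sqrt n\int\frac{|F(\bt)|}{b(\bt)}\,d\nu(\bt).
\]
Let $N(Q_0,\nu;t)$ be the smallest codimension of a subspace of $\cP$ on which $p_\nu\le t\|\cdot\|$. It is non-increasing in $t$. Write $N(Q_0,\nu)=N(Q_0,\nu;1)$ and $N(Q_0)=N(Q_0,Q_0)$.

The next lemma shows that few directions lie near the threshold. This is what makes exact constants possible without any regularity of $Q_0$.

\begin{lemma}\label{threshold}
For every slow sequence $t_n$, uniformly over neighbors $\nu$ of $Q_0$,
\[
N(Q_0,\nu;1/t_n)\le N(Q_0,\nu;t_n)+o(m^d).
\]
\end{lemma}

\begin{proof}
We first represent the norm by a measure on $\mathbb C^d$. Let $\bt\sim Q_0$ and let the $U_j$ be uniform on the unit circle. Let $Y_j,Y_j'$ equal $1$ in case (F) and be standard exponential in case (P). Take all these independent, and set
\begin{equation}\label{mu}
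\mu=\operatorname{Law}\big((U_j\sqrt{\theta_jY_j})_{j\le d}\big)
+n^{-1}\operatorname{Law}\big((U_j\sqrt{Y_jY_j'})_{j\le d}\big).
\end{equation}
The monomials are orthogonal in $L^2(\mu)$. The squared norm of $z^{\bk}$ is $\int\bt^{\bk}dQ_0+1/n$ in case (F) and $\bk!\int\bt^{\bk}dQ_0+(\bk!)^2/n$ in case (P). Hence $\|F\|^2\approx\int|F|^2d\mu$ on $\cP$.

Fix $\eta\in(0,1)$ and let
\[
B=\{z:|\arg z_1|<\eta\}\cup\{z:|z_1|^2<a\eta T/2\}.
\]
Consider the probability measure proportional to $|z^{\bk}|^2d\mu$. It gives mass at most $\eta$ to the first set, by rotation invariance. In case (F) it gives no mass to the second. In case (P), the law of $|z_1|^2$ under it is a mixture of the laws of $\theta_1G$, with $\theta_1\ge a$, and of $GG'$, where $G,G'$ are independent Gamma variables of shape $k_1+1$. The second set therefore has mass $o(1)$ uniformly over $k_1\ge\eta m$.

It follows that the form $\int_B|F|^2d\mu$ has trace at most $3\eta D$ relative to $\int|F|^2d\mu$. At most $6\eta D$ of its eigenvalues exceed $1/2$. So on a subspace of codimension at most $6\eta D$,
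\begin{equation}\label{half}
\int_{B^c}|F|^2d\mu\ge\tfrac12\int|F|^2d\mu.
\end{equation}

Let $s=\lfloor\eta m\rfloor$, and let $\Phi(z)$ be the Chebyshev polynomial of degree $s$ evaluated at $\zeta=2z_1/T-1$. Then $|\Phi|\le1$ on $[0,T]^d$. For $z\notin B$, the distance from $\zeta$ to $[-1,1]$ is at least $\delta=\sin(\eta)\sqrt{2a\eta/T}$. Write $\zeta=(u+1/u)/2$ with $|u|\ge1$. Since $|\zeta-\cos\arg u|\le|u|-1$, we have $|u|\ge1+\delta$. Thus, for some $c_\eta>0$,
\[
|\Phi(z)|=\tfrac12|u^s+u^{-s}|\ge\exp(c_\eta m/\sqrt T),\qquad z\notin B.
\]

There is a subspace of codimension at most $N(Q_0,\nu;t_n)+7\eta D$ whose elements satisfy (\ref{half}) and $p_\nu(F)\le t_n\|F\|$, and have degree at most $m-s$ in the first variable. Multiplication by $\Phi$ maps it injectively into $\cP$. For its elements,
\[
p_\nu(\Phi F)\le t_n\|F\|\preceq\exp(-c_\eta m/\sqrt T)\,\|\Phi F\|.
\]
Hence $N(Q_0,\nu;1/t_n)\le N(Q_0,\nu;t_n)+7\eta D$ for large $n$, and $\eta$ was arbitrary.
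\end{proof}

We identify $u\in\R^S$ with the polynomial $F_u=\sum_{\bk\in S}u_{\bk}b_{\bk}\bt^{\bk}/\sqrt{\pi_0(\bk)}$. Then $\|F_u\|=|u|$, and for finite signed measures $Q$,
\begin{equation}\label{dual}
\langle u,\xi(\pi_Q)\rangle=\sqrt n\int\frac{F_u}{b}\,dQ.
\end{equation}
In the next three results $t=\exp(m^{1/4})$, which exceeds every power of $m$.

\begin{lemma}\label{basis}
Let $\nu$ be a neighbor of $Q_0$. There are an orthonormal basis $(e_i)$ of $\R^S$ and integers $N_-\le N_+\le|S|$, both equal to $N(Q_0,\nu)+o(m^d)$, such that:
\begin{enumerate}
\item for $i\le N_-$, we have $e_i=\xi(\pi_{g_i\nu})$ for a measurable function $g_i$ with $|g_i|\le1/t$;
\item for $i>N_+$, we have $p_\nu(e_i)\le\sqrt D/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply John's ellipsoid theorem to the seminorm $p_\nu$ on $\R^S$, modulo its kernel. It gives a positive semi-definite matrix $M$ with $|Mu|\le p_\nu(u)\le\sqrt D|Mu|$. Let $e_i$ be its eigenvectors, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $N_-=\#\{\lambda_i\ge t\}$ and $N_+=\#\{\lambda_i>1/t\}$. Property 2 is immediate.

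The set $\{\xi(\pi_{g\nu}):|g|\le1\}$ is compact and convex, and by (\ref{dual}) its support function is $p_\nu$. It therefore contains the image of the unit ball under $M$, and in particular $\lambda_ie_i$. This gives property 1.

Non-zero vectors in the span of $e_1,\dots,e_{N_+}$ satisfy $p_\nu(u)>|u|/t$, so $N_+\le N(Q_0,\nu;1/t)$. If the coefficients of $F$ vanish on $S$, then $|F_{\bk}|\le\sqrt n\,b_{\bk}\|F\|$ gives $p_\nu(F)\le n\pi_\nu(S^c)\|F\|$. Hence $p_\nu\le(\sqrt D\,t+n\pi_\nu(S^c))\|\cdot\|$ on the orthogonal complement of $e_1,\dots,e_{N_-}$ in $\cP$. By Lemma \ref{basic}, this means $N_-\ge N(Q_0,\nu;t')$ for a slow $t'\ge t$. Lemma \ref{threshold} completes the proof.
\end{proof}

The first group of directions yields the lower bound. It holds already on the small class
\[
\cU_n(Q_0)=\big\{Q\in\cQ_K:\ Q\ll Q_0,\ |dQ/dQ_0-1|\le1/\log n\big\}.
\]

\begin{proposition}\label{lower}
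We have $8n\,\cR_n(\cU_n(Q_0))\ge N(Q_0)-o(m^d)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{basis} with $\nu=Q_0$. We may assume that $N:=N_--1\ge1$. Choose orthonormal $v_1,\dots,v_N$ in the span of $e_1,\dots,e_{N_-}$ which are orthogonal to $w$. Then $v_i=\xi(\pi_{\psi_iQ_0})$ with $|\psi_i|\le D/t$. Orthogonality to $w$ says that $\pi_{\psi_iQ_0}(S)=0$. So $\bar\psi_i=\int\psi_i\,dQ_0$ satisfies $|\bar\psi_i|\le(D/t)\pi_0(S^c)=o(1/n)$.

For $x\in[-m,m]^N$, define
\[
dQ_x=\Big(1+\sum_ix_i(\psi_i-\bar\psi_i)\Big)dQ_0,\qquad\pi_x=\pi_{Q_x}.
\]
Both $dQ_x/dQ_0$ and $\pi_x/\pi_0$ are within $2mD^2/t$ of $1$. Thus $Q_x\in\cU_n(Q_0)$, and in the norm of $\R^S$,
\[
2\sqrt n(\sqrt{\pi_x}-\sqrt{\pi_0})=\sum_ix_iv_i+o(1).
\]
Given an estimator $\pi_n^*$, put $x_i^*=\langle v_i,2\sqrt n(\sqrt{\pi_n^*}-\sqrt{\pi_0})\rangle$. Bessel's inequality gives
\begin{equation}\label{bessel}
|x^*-x|\le\sqrt{8n}\,h(\pi_n^*,\pi_x)+o(1).
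\end{equation}
The Fisher information of the sample for $x_i$ is
\[
n\sum_{\bk}\frac{(\pi_{\psi_iQ_0}(\bk)-\bar\psi_i\pi_0(\bk))^2}{\pi_x(\bk)}=1+o(1).
\]
Indeed, $S$ contributes $|v_i|^2+o(1)$, and $S^c$ contributes $O((D/t)^2n\pi_0(S^c))=o(1)$.

Give the $x_i$ independent priors with density proportional to $(m^2-x_i^2)^2$ on $[-m,m]$. This density has Fisher information $O(m^{-2})$. The van Trees inequality \cite{GL} bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the mean sample information. Applied to $x_i$, conditionally on the other coordinates, it gives $\E(x_i^*-x_i)^2\ge1-o(1)$. Sum over $i$ and use (\ref{bessel}).
\end{proof}

We turn to the MLE. The relevant measure is the deterministic average
\[
\nu_n=\tfrac12Q_0+\tfrac12\E[\widehat Q_n\mid\Omega_n].
\]
There is no measurability issue, because the sample space is countable.

\begin{proposition}\label{upper}
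The measure $\nu_n$ is a neighbor of $Q_0$, and
\[
\E H(\hp)=N(Q_0,\nu_n)+o(m^d)\le|S|+o(m^d).
\]
\end{proposition}

\begin{proof}
On $\Omega_n$ we have $H(\hp)\le4m^{d+1}$, and convexity transfers this bound to $\pi_{\nu_n}$. The support condition needs checking only in case (P). The function $\sum_{\bk}f_{\bt}(\bk)\bp(\bk)/\hp(\bk)$ is at most $1$ and has $\widehat Q_n$-mean $1$, so it equals $1$ almost everywhere for $\widehat Q_n$. On $\Omega_n$, lowering a coordinate $\theta_j>m$ to $m$ strictly increases this function wherever it is positive. Hence $\widehat Q_n$ is carried by $[0,m]^d$.

Apply Lemma \ref{basis} to $\nu_n$, and let $P_\pm$ project onto the first $N_\pm$ basis vectors. Write $\widehat\xi=\xi(\hp-\pi_0)$ and $v=P_-Z$. We work on $\Omega_n$, where $|Z|^2$ and $|\widehat\xi|^2$ are $O(m^{d+1})$. There $v=\xi(\pi_{g\nu_n})$ for a function $g$ with $|g|\le\tau:=t^{-1/2}$. The measure
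\[
Q=(1-\tau)Q_0+(\tau+g)\nu_n
\]
is positive, and by Lemma \ref{basic},
\[
|\xi(\pi_Q-\pi_0)-v|=O(\tau m^{(d+1)/2}),\qquad
n\sum_{\bk\notin S}|\pi_Q(\bk)-\pi_0(\bk)|=o(1).
\]

Insert $Q$ in (\ref{kkt}) and multiply by $n$. By property 2 of Lemma \ref{basic}, the cells in $S$ contribute $\langle Z-\widehat\xi,\widehat\xi-v\rangle+o(1)$. By (\ref{elem}) and $H(\pi_Q,S^c)=o(1)$, the other cells contribute at most $H(\bp,S^c)-H(\hp,S^c)/16+o(1)$. Since $Z-v=(P_+-P_-)Z+(I-P_+)Z$, we obtain
\begin{equation}\label{key}
\tfrac12|\widehat\xi-v|^2+\tfrac1{16}H(\hp,S^c)
\le\tfrac12|(P_+-P_-)Z|^2+|Z|\,|(I-P_+)\widehat\xi|+H(\bp,S^c)+o(1).
\end{equation}

The first term on the right has mean at most $N_+-N_-=o(m^d)$. The third has mean $o(m^d)$ by Lemma \ref{basic}. For $i>N_+$, (\ref{dual}) and the definition of $\nu_n$ give
\[
\E\big[\mathbb I_{\Omega_n}|\langle e_i,\widehat\xi\rangle|\big]\le2p_{\nu_n}(e_i)\le2\sqrt D/t,
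\]
so the second term has mean $o(1)$ on $\Omega_n$. The left side of (\ref{key}) therefore has mean $o(m^d)$ on $\Omega_n$.

Finally, $N_--1\le\E|v|^2\le N_-$. Properties 2--4 of Lemma \ref{basic} now give $\E H(\hp)=N_-+o(m^d)$.
\end{proof}

Propositions \ref{lower} and \ref{upper} involve different dimensions, because $\nu_n$ may have mass far from $K$. The next two lemmas close this gap in case (F). For $z\in\mathbb C^d$, put
\[
F^\sharp(z)=\sup\{|F(\zeta)|:\zeta\in\mathbb C^d,\ |\zeta-z|\le1/m\}.
\]

\begin{lemma}\label{majorant}
In case (F), uniformly over $F\in\cP$ and neighbors $\nu$ of $Q_0$,
\[
p_\nu(F)\preceq\sqrt n\int F^\sharp\,dQ_0+\|F\|.
\]
\end{lemma}

\begin{proof}
Closeness of $\pi_\nu$ to $\pi_0$ controls integrals of power series, so we majorize $|F|$ by one. Let $F\ne0$ and $\Delta=\{z:\max_j|z_j|<3\}$. Following \cite[Proposition 3.1]{Dem}, consider the Hilbert space of holomorphic functions $g$ on $\Delta$ with squared norm $\int_\Delta|g|^2/|F|$. For an orthonormal basis $(\sigma_i)$, the function $\mathcal B(z)=\sum_i|\sigma_i(z)|^2$ is the supremum of $|g(z)|^2$ over the unit ball.

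The Ohsawa--Takegoshi theorem \cite{OT} states that if $\varphi$ is plurisubharmonic on $\Delta$ and $\varphi(z)>-\infty$, then some holomorphic $g$ has $g(z)=1$ and $\int_\Delta|g|^2e^{-\varphi}\le C_de^{-\varphi(z)}$. The constant depends only on $d$. With $\varphi=\log|F|$ this gives $|F|\le C_d\mathcal B$. The mean value inequality gives $\mathcal B(z)\le O(m^{2d})F^\sharp(z)$ when $\max_j|z_j|\le2$. Define the holomorphic function
\[
P(z)=C_d\sum_i\sigma_i(z)\overline{\sigma_i(\bar z)}=\sum_{\bk}P_{\bk}z^{\bk}.
\]
By the Cauchy--Schwarz inequality and $F^\sharp(\bar z)=F^\sharp(z)$,
\begin{equation}\label{P}
P\ge|F|\ \text{ on }[0,1]^d,\qquad|P(z)|\le O(m^{2d})F^\sharp(z)\ \text{ for }\max_j|z_j|\le2.
\end{equation}

Since $[F]\le e^{O(m)}\|F\|$, Cauchy's estimates give $|P_{\bk}|\le2^{-|\bk|}e^{O(m)}\|F\|$. Hence a Taylor polynomial $P^\circ$ of degree $O(m)$ is within $\|F\|/n$ of $P$ on $[0,1]^d$.

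On the support of the measure $\mu$ in (\ref{mu}) we have $|z_j|\ge\sqrt a$, so $F^\sharp(z)\le C\sum_{\bk}|F_{\bk}z^{\bk}|$ there. Therefore $\int|P|^2d\mu\preceq\int|F|^2d\mu\preceq\|F\|^2$. By orthogonality of the monomials, each coefficient of $P^\circ$ satisfies
\[
|P_{\bk}|\sqrt{\pi_0(\bk)\vee n^{-1}}\big/b_{\bk}\preceq\|F\|.
\]
On the other hand, $H(\pi_\nu)\le4m^{d+1}$ implies $\sqrt n|\pi_\nu(\bk)-\pi_0(\bk)|\le3m^{d+1}\sqrt{\pi_0(\bk)\vee n^{-1}}$. Consequently
\[
\sqrt n\,\Big|\int\frac{P^\circ}{b}\,d(\nu-Q_0)\Big|
=\sqrt n\,\Big|\sum_{|\bk|\le\deg P^\circ}\frac{P_{\bk}}{b_{\bk}}\big(\pi_\nu(\bk)-\pi_0(\bk)\big)\Big|\preceq\|F\|.
\]
Combine this with (\ref{P}) and $b(\bt)\ge b_0^d$.
\end{proof}

On an irregular set, $F^\sharp$ can be much larger than $|F|$. The next lemma, proved in the Appendix, shows that this affects few directions.

\begin{lemma}\label{outer}
Let $X\subset[0,1]^d$ be non-empty and compact, and let $\epsilon>0$. For all large $m$, there is a subspace of $\cP$ of codimension at most $\epsilon m^d$ on which
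\[
\sup_XF^\sharp\le
\begin{cases}
e^{\epsilon m}\sup_X|F|&\text{if $X$ is not pluripolar,}\\
e^{-m/\epsilon}[F]&\text{if $X$ is pluripolar.}
\end{cases}
\]
\end{lemma}

We also need a measure which detects the supremum of a polynomial. Given a non-empty compact $X$, take a basis of the restriction of $\cP$ to $X$. Choose as many points of $X$ as there are basis elements, so as to maximize the absolute determinant of the evaluations. These are called Fekete points. By Cramer's rule their Lagrange interpolation functions are bounded by $1$ on $X$. The uniform distribution $Q_X$ on them thus satisfies
\begin{equation}\label{fekete}
\sup_X|F|\le D\int|F|\,dQ_X,\qquad F\in\cP.
\end{equation}

\begin{lemma}\label{count}
Suppose that for a fixed $A>0$,
\begin{equation}\label{thick}
[F]\le De^{A\deg F}\int|F|\,dQ_0,\qquad F\in\cP.
\end{equation}
Then $\liminf N(Q_0)/L_n^d$ is positive in case (F) and at least $1/d!$ in case (P). In case (P) we also have $|S|\le(1+o(1))L_n^d/d!$, whether or not (\ref{thick}) holds.
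\end{lemma}

\begin{proof}
If $s\le m$ and $p_{Q_0}(F)>\|F\|$ for all non-zero $F$ of degree at most $s$, then $N(Q_0)\ge\binom{s+d}{d}$. For such $F$, (\ref{thick}) gives $\sqrt n\,e^{-As}[F]\preceq p_{Q_0}(F)$.

In case (F) we have $\|F\|\preceq[F]$, so $s=\min(m,\lfloor(\log n)/(4A)\rfloor)$ works. In case (P), fix $\eta\in(0,1)$ and take $s=\lfloor(1-\eta)L_n\rfloor$. Then $\bk!\le s^s\le n^{1-\eta}$ for $|\bk|\le s$. Hence $\|F\|\le e^{O(m)}n^{(1-\eta)/2}[F]$, which suffices because $e^{O(m)}=n^{o(1)}$.

Finally, in case (P) we have $\pi_0(\bk)\le c^{|\bk|}/\bk!\le(dc)^{|\bk|}/|\bk|!$. So $|\bk|\le(1+o(1))L_n$ on $S$.
\end{proof}

The last auxiliary result, also proved in the Appendix, concerns the hybrid estimator.

\begin{lemma}\label{hybrid}
We have $\E H(\tp)\le\E H(\hp)+o(m^d)$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{main}.}
Suppose that $K$ is not pluripolar. By (\ref{siciak}) and (\ref{fekete}), the measure $Q_K$ satisfies (\ref{thick}). Proposition \ref{lower} and Lemma \ref{count} then give the lower bounds on $\cR_n(\cQ_K)$ in statements 1 and 3. By Lemma \ref{basic} and Proposition \ref{upper}, both $\E H(\bp)$ and $\E H(\hp)$ are at most $|S|+o(m^d)$. This proves statement 3 and the order in statement 1.

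Now assume (F). Since $[F]\le e^{O(m)}\|F\|$, we have $\sqrt n\,e^{-m/\epsilon}[F]\le\|F\|$ for all small $\epsilon$. If $K$ is pluripolar, Lemmas \ref{majorant} and \ref{outer} therefore give $p_{\nu_n}\preceq\|\cdot\|$ on a subspace of codimension at most $\epsilon m^d$. By Lemma \ref{threshold}, $N(Q_0,\nu_n)=o(m^d)$, and Proposition \ref{upper} yields statement 2.

It remains to prove that the ratio in statement 1 tends to $1$. Fix a small $\epsilon>0$, and cover $K$ by non-empty compact subsets $X_1,\dots,X_J$ of diameter at most $\epsilon$. Any $Q_0\in\cQ_K$ can be written as $\sum_i\alpha_iQ_i$ with $Q_i\in\cQ_{X_i}$. Put
\[
Q'=\sum_i\alpha_iQ_{X_i}\in\cQ_K.
\]
On $\Lambda$ we have $\pi_{Q'}/\pi_0=e^{O(\epsilon m)}$. The norms on $\cP$ defined by $Q'$ and by $Q_0$ thus agree within such a factor. Apply Lemma \ref{outer} to each $X_i$ with $\epsilon/J$. On the intersection of the resulting subspaces, Lemma \ref{majorant} and (\ref{fekete}) give
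\[
p_{\nu_n}(F)\preceq e^{\epsilon m}p_{Q'}(F)+\|F\|.
\]
Intersect further with a subspace that realizes $N(Q')$. We obtain a subspace of codimension at most $N(Q')+\epsilon m^d$ on which $p_{\nu_n}\le e^{C\epsilon m}\|\cdot\|$. This holds for $n\ge n(\epsilon)$, where neither $C$ nor $n(\epsilon)$ depends on $Q_0$, and $C$ does not depend on $\epsilon$.

Let $\epsilon\to0$ sufficiently slowly with $n$. Then $e^{C\epsilon m}$ is slow, and Lemma \ref{threshold} gives $N(Q_0,\nu_n)\le N(Q')+o(m^d)$. By Propositions \ref{upper} and \ref{lower},
\begin{equation}\label{var}
8n\,\cR_n(\hp,\cQ_K)\le\sup_{Q\in\cQ_K}N(Q)+o(m^d)\le8n\,\cR_n(\cQ_K)+o(m^d).
\end{equation}
This completes statement 1. The claims about $\tp$ follow from Lemma \ref{hybrid}.\hfill$\Box$

\section{The local constant: the gain over the empirical estimator}\label{sec:const}

For Poisson mixtures on a non-pluripolar support, Theorem \ref{main} says that the mixture structure brings no first-order reduction of the maximal risk. For finite $R$, we can compute the gain exactly at mixing distributions spread over a box. Let $\mathcal K(r)=\int_0^1\{(1-x^2)(1-r^2x^2)\}^{-1/2}dx$ be the complete elliptic integral of the first kind.

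\begin{theorem}\label{constant}
Assume (F), and let $K=\prod_{j=1}^d[a_j,c_j]$ with $0<a_j<c_j<R$. Let $Q_0\in\cQ_K$ be fixed and dominate a positive multiple of Lebesgue measure on $K$. Put
\[
r_j=\frac{c_j-a_j}{R-a_j}\sqrt{\frac R{c_j}},\qquad
\gamma_j=\frac\pi2\,\frac{\mathcal K\big(\sqrt{1-r_j^2}\big)}{\mathcal K(r_j)}.
\]
Then
\[
\cR_n(\cU_n(Q_0))\sim\E h^2(\hp,\pi_0)\sim\frac{(\log n)^d}{8\,d!\,n}\prod_{j=1}^d\frac1{2\gamma_j},
\qquad
\E h^2(\bp,\pi_0)\sim\frac{(\log n)^d}{8\,d!\,n}\prod_{j=1}^d\frac1{\log(R/c_j)}.
\]
Moreover $2\gamma_j>\log(R/c_j)$ for each $j$.
\end{theorem}

\begin{rem}
Configuration (c) of the simulations in \cite{BBW} is, before discretization, the uniform distribution on $[0.6,0.9]^d$. For the Geometric and Negative Binomial families, $r_j^2=5/8$ and $\gamma_j=1.398\ldots$. The limiting risk of the empirical estimator is then about $26.5^d$ times that of the MLE. For $d=2$, the quantity $\{n\E h^2(\hp,\pi_0)\}^{1/2}$ grows like $0.089\log n$, which is slow enough to be mistaken for a parametric rate.
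\end{rem}

Take $R=1$ again. Scaling and a M\"obius map send the slit disc $\{|z|<\sqrt{c_j}\}\setminus[a_j,c_j]$ to the unit disc slit along $[0,r_j]$. By Gr\"otzsch's formula \cite[Chapter II]{LV}, this is conformally equivalent to the annulus $\{e^{-\gamma_j}<|z|<1\}$. The slit disc strictly contains $\{c_j<|z|<\sqrt{c_j}\}$, which gives the last assertion of the theorem.

Let $\mathcal H_j$ be the Hardy space of power series with squared norm $\sum_k|F_k|^2c_j^k$. The next lemma is a form of a classical result on widths, and is derived from it in the Appendix.

\begin{lemma}\label{widths}
The singular values $s_{j,0}\ge s_{j,1}\ge\cdots$ of the restriction map $\mathcal H_j\to L^2[a_j,c_j]$ satisfy $\log s_{j,i}=-\gamma_ji+o(i)$.
\end{lemma}

We shall also use that, on any box, a polynomial of degree at most $s$ in each of $d$ variables satisfies
\begin{equation}\label{nik}
\sup|F|\le(s+1)^{2d}\times(\text{the average of }|F|).
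\end{equation}
This follows from the Legendre reproducing kernel, which is bounded by $\sum_{i\le s}(2i+1)=(s+1)^2$ in each variable.

\medskip
\noindent\textbf{Proof of Theorem \ref{constant}.}
The estimates below depend on $Q_0$ only through its lower density bound, so they hold uniformly over $\cU_n(Q_0)$.

Since $\nu_n\ge Q_0/2$, we have $p_{Q_0}\le2p_{\nu_n}$. Conversely, Lemmas \ref{majorant} and \ref{outer} with $X=K$ and $\epsilon\to0$ slowly, together with (\ref{nik}), give $p_{\nu_n}\preceq p_{Q_0}+\|\cdot\|$ on a subspace of codimension $o(m^d)$. Hence $N(Q_0,\nu_n)=N(Q_0)+o(m^d)$ by Lemma \ref{threshold}. In view of Lemma \ref{basic} and Propositions \ref{lower} and \ref{upper}, it remains to compute $|S|$ and $N(Q_0)$.

Let $\bc=(c_1,\dots,c_d)$. Integration over a cube of side $1/m$ at the corner $\bc$ shows that $\pi_0(\bk)\approx\bc^{\bk}$ on $\Lambda$. Counting lattice points in a simplex gives
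\[
|S|\sim\frac{(\log n)^d}{d!\prod_j\log(1/c_j)}.
\]

Let $\mathcal H=\bigotimes_j\mathcal H_j$, with real coefficients and squared norm $\|F\|_*^2=\sum_{\bk}F_{\bk}^2\bc^{\bk}$. Let $\mathcal N(x)$ count the singular values above $x$ of the restriction map $\mathcal H\to L^2(K)$. Equivalently, $\mathcal N(x)$ is the smallest codimension of a closed subspace on which $\|F\|_{L^2(K)}\le x\|F\|_*$. The singular values are the products $\prod_js_{j,i_j}$. So Lemma \ref{widths} gives
\begin{equation}\label{weyl}
\mathcal N\big(n^{-1/2+o(1)}\big)\sim\frac{(\log n)^d}{d!\prod_j(2\gamma_j)}.
\end{equation}

On $\cP$ we have $\|F\|^2\approx\sum_{\bk}F_{\bk}^2(\bc^{\bk}\vee n^{-1})$ and, by (\ref{nik}), $p_{Q_0}(F)\approx\sqrt n\|F\|_{L^2(K)}$. Therefore $N(Q_0,Q_0;t_n)\le\mathcal N(n^{-1/2})$ for a slow $t_n$.

For the reverse bound, let $\Pi$ retain the monomials with $\bc^{\bk}\ge1/n$. They all belong to $\cP$, and $\|\Pi F\|\preceq\|F\|_*$. The Cauchy--Schwarz inequality gives
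\[
\sup_K|F-\Pi F|^2\le\|F\|_*^2\sum_{\bk:\,\bc^{\bk}<1/n}\bc^{\bk}\preceq\|F\|_*^2/n.
\]
If $\Pi F$ lies in a subspace realizing $N(Q_0)$, it follows that $\|F\|_{L^2(K)}\preceq n^{-1/2}\|F\|_*$. Thus $\mathcal N(t_nn^{-1/2})\le N(Q_0)$ for a slow $t_n$. By Lemma \ref{threshold}, $N(Q_0)$ is asymptotic to the right side of (\ref{weyl}).\hfill$\Box$

\section{An example with one latent variable}\label{sec:curve}

One might hope that the exponent $d$ merely counts the latent parameters, so that it would drop if all counts were driven by one monotone trait. For $d\ge2$, real-analytic links and case (F), Theorem \ref{main} does give a risk of smaller order. For Lipschitz links this can fail, even when they are known. Non-pluripolar curves in $\mathbb C^2$ go back to Diederich and Forn\ae ss \cite{DF}. We need a real and increasing one, and construct it directly.

\begin{theorem}\label{curve}
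Assume (B1) and fix $d\ge1$. Every non-degenerate compact box in $(0,R)^d$ contains a curve $y\mapsto(\theta_1(y),\dots,\theta_d(y))$, with strictly increasing Lipschitz coordinates, which carries a fixed distribution $Q_0$ such that
\[
\cR_n(\cU_n(Q_0))\asymp\frac{(\log n)^d}n\ \text{ in case (F)},\qquad
\cR_n(\cU_n(Q_0))\sim\frac1{8\,d!\,n}\Big(\frac{\log n}{\log\log n}\Big)^d\ \text{ in case (P)}.
\]
\end{theorem}

In the Poisson case, a statistician who knows the links, and knows the law of the trait up to a factor $1\pm1/\log n$, thus has no first-order advantage in maximal risk over one who reports the observed frequencies.

\begin{proof}
Let $\varepsilon_{ij}$, for $i\ge1$ and $1\le j\le d$, be independent and uniform on $\{0,1\}$. Put
\[
x_j=\sum_{i\ge1}\varepsilon_{ij}3^{-di},\qquad Y=\sum_{j=1}^d3^{j-1}x_j.
\]
The ternary digits of $Y$ are the $\varepsilon_{ij}$, each used once. Suppose that two digit arrays first differ at ternary place $l$. Then $|Y-Y'|\ge3^{-l}/2$ and $|x_j-x_j'|\le3^{1-l}/2$. Hence $x_j=\phi_j(Y)$ for a $3$-Lipschitz function $\phi_j$, which we extend to $[0,1/2]$ by linear interpolation.

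Take an interior point $(\alpha_j)$ of the box and a small $\delta>0$, and define
\[
\theta_j(y)=\alpha_j+\delta\big(4y+\phi_j(y)\big),\qquad0\le y\le1/2.
\]
These functions are Lipschitz and strictly increasing. Let $Q_0$ be the law of $\bt(Y)$. The vector $\bt(Y)$ is an affine function of $(x_1,\dots,x_d)$ with determinant $\delta^d(1+4\sum_j3^{j-1})\ne0$.

We verify (\ref{thick}). The $x_j$ are independent with a common law $\sigma$. This law gives mass at most $Cr^\beta$ to any disc of radius $r$, where $\beta=\log2/(d\log3)$. It follows that
\[
\int\log|x-z|\,d\sigma(x)\ge\log(1\vee|z|)-C',\qquad z\in\mathbb C.
\]
For $g(x)=g_s\prod_{i=1}^s(x-z_i)$, Jensen's inequality now gives
\[
\int|g|\,d\sigma\ge e^{-C's}|g_s|\prod_i(1\vee|z_i|)\ge(2e^{C'})^{-s}[g].
\]
Applying this to one variable at a time yields $[F]\le e^{O(\deg F)}\int|F|\,d\sigma^{\otimes d}$. A fixed invertible affine substitution changes $[F]$ by a factor of at most $e^{O(\deg F)}$. So $Q_0$ satisfies (\ref{thick}).

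Proposition \ref{lower} and Lemma \ref{count} give the lower bounds. The upper bounds follow from Theorem \ref{main} applied to the box.
\end{proof}

\section{Conclusions}

Under (B1) and (B2), the Hellinger bound of \cite{BBW} can be improved by at least a factor $\log n$. On a non-pluripolar support the estimators themselves cannot be improved: the MLE and the hybrid estimator are asymptotically minimax with the exact constant. When $R$ is finite, the squared risk drops below the order $(\log n)^d/n$ precisely on pluripolar supports, and a low latent dimension does not by itself bring this about.

For finite $R$, the global minimax risk is identified through the supremum in (\ref{var}). We have no closed form for it, and we do not claim that the distributions of Theorem \ref{constant} are least favorable. The exact order on pluripolar supports and the case of growing $d$ are not treated here.

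\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{basic}.}
For property 1, we have $n\pi_0(S^c)\le Dm^{4d+4}+n^{-2}$. From $(\sqrt y-\sqrt p)^2\le\min\{(y-p)^2/p,\,y+p\}$ we get
\begin{equation}\label{cell}
\E H(\bp,\{\bk\})\le8\min\{1,n\pi_0(\bk)\}.
\end{equation}
By (B1), there are $W$ and $t_0<1$ with $c\,b_{k+1}/b_k\le t_0$ for $k\ge W$. Increasing a coordinate $k_j\ge W$ by one thus multiplies $\pi_0$ by at most $t_0$. On each of the $(m+1)^{d-1}$ lines of $\Lambda$ parallel to the first axis, the cells outside $S$ therefore contribute $O(\log m)$ to the sum of (\ref{cell}). The cells outside $\Lambda$ contribute $o(1)$.

For property 2, note that $(\sqrt{\pi/\pi_0}-1)^2\le m^{-3d-3}$ on $S$, and that
\begin{equation}\label{chi}
H(\pi,S)=\sum_{\bk\in S}\frac{4\,\xi(\pi-\pi_0)_{\bk}^2}{(1+\sqrt{\pi(\bk)/\pi_0(\bk)})^2}.
\end{equation}
Also $n\pi(S^c)\le2n\pi_0(S^c)+H(\pi)/2$.

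For property 3, (\ref{cell}) gives $\E H(\bp)=O(m^d)$, so $\mathbb P(\Omega_n^c)=O(1/m)$. The fourth binomial moment gives $\E Z_{\bk}^4\le4$, hence $\E|Z|^4\le4D^2$ and $\E[|Z|^2\mathbb I_{\Omega_n^c}]=o(m^d)$. By (\ref{chi}), $H(\bp,S)\le4|Z|^2$. The claims now follow from properties 1 and 2 and from $\E|Z|^2=|S|-\pi_0(S)$.

For property 4, the case $x=y=0$ is immediate. Otherwise put $s=(yq)^{1/4}$, which lies between $\sqrt y$ and $\sqrt q$. The left side of (\ref{elem}) equals $(\sqrt y-\sqrt q)^2-(\sqrt x-s^2/\sqrt x)^2$, and
\[
(\sqrt x-s^2/\sqrt x)^2\ge(\sqrt x-s)^2\ge\tfrac12(\sqrt x-\sqrt q)^2-(\sqrt y-\sqrt q)^2.
\]
This proves (\ref{elem}). Using it in (\ref{kkt}) with $Q=Q_0$ gives $H(\hp)\le4H(\bp)$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{outer}.}
Let $Y_m$ be the closed $1/m$-neighborhood of $X$ in $\mathbb C^d$, so that $\sup_XF^\sharp=\sup_{Y_m}|F|$.

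Suppose first that $X$ is not pluripolar. Consider the complex polynomials of total degree at most $dm$. Let $D'\asymp m^d$ be their dimension and $l_m\asymp m^{d+1}$ the sum of the degrees of their monomials. For compact $Y\subset\mathbb C^d$, let $V_m(Y)$ be the largest absolute determinant of these monomials evaluated at $D'$ points of $Y$. We use three known facts.
\begin{itemize}
\item The transfinite diameter $\delta(Y)=\lim V_m(Y)^{1/l_m}$ exists \cite{Zak}.
\item It is positive if and only if $Y$ is not pluripolar \cite{LT}.
\item It is continuous along decreasing sequences of compact sets; see the survey \cite{Zak2}.
\end{itemize}
Together they give $V_m(Y_m)/V_m(X)=\exp(o(m^{d+1}))$.

For $Y=X$ and $Y=Y_m$, let $A_Y(F)$ be the sum of $|F|^2$ over points attaining $V_m(Y)$. In the monomial basis this Hermitian form has determinant $V_m(Y)^2$. Lagrange interpolation gives
\[
A_Y(F)/D'\le\sup_Y|F|^2\le D'A_Y(F).
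\]
The eigenvalues of $A_{Y_m}$ relative to $A_X$ are therefore at least $(D')^{-2}$, and their product is $\exp(o(m^{d+1}))$. Only $o(m^d)$ of them can exceed $e^{\epsilon m}$. On the span of the other eigenvectors, $\sup_{Y_m}|F|\le D'e^{\epsilon m/2}\sup_X|F|$. The intersection of this span with $\cP$ has real codimension $o(m^d)$ in $\cP$, as required.

Now let $X$ be pluripolar. The Mahler measure $\mathsf M(F)$ is the geometric mean of $|F|$ over the unit torus. It is multiplicative and agrees with $[F]$ within a factor $e^{C\deg F}$, where $C$ depends only on $d$ \cite{Mah}. Since (\ref{siciak}) fails, for every $A$ there is a real polynomial $g$ of some degree $s\ge1$ with $\mathsf M(g)=1$ and $\sup_X|g|<e^{-As}$. The same bound holds on $Y_m$ for large $m$.

Fix $\eta\in(0,1)$ and let $j=\lfloor\eta m/s\rfloor$. The polynomials $F=g^jF_1$, with $F_1$ of degree at most $m-js$ in each variable, form a subspace of $\cP$ of codimension at most $d\eta D$. Since $\mathsf M(F_1)=\mathsf M(F)$, they satisfy
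\[
\sup_{Y_m}|F|\le e^{-A\eta m/2+C'm}[F]
\]
for large $m$, with $C'$ depending only on $d$. Choose $\eta$ small and then $A$ large.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{hybrid}.}
Let $\check\pi$ be the hybrid estimator before normalization, and $s$ its total mass. On $\Omega_n$, every set $B$ satisfies $\hp(B)\le2\pi_0(B)+2m^{d+1}/n$. The geometric decay of $\pi_0$ then shows that the cube used by the hybrid estimator lies in a deterministic cube $B_n$ of side $O(\log m)$. Hence $H(\check\pi)\le H(\hp)+H(\bp,B_n)$ on $\Omega_n$, and $\E H(\bp,B_n)=o(m^d)$ by (\ref{cell}).

The identity $H(\check\pi)=4n(\sqrt s-1)^2+\sqrt s\,H(\tp)$ shows that $s=1+o(1)$ and $H(\tp)\le(1+o(1))H(\check\pi)$ on $\Omega_n$. Normalizing a vector at most doubles its distance from a unit vector, so we always have $H(\tp)\le4H(\check\pi)\le20H(\bp)$. By Lemma \ref{basic}, the event $\Omega_n^c$ contributes $o(m^d)$.\hfill$\Box$

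\medskip
\noindent\textbf{Proof of Lemma \ref{widths}.}
We drop the index $j$. The theorem of Erokhin \cite{Ero} and Widom \cite{Wid} states the following. Suppose that a disc slit along $[a,c]$ is conformally equivalent to $\{e^{-\gamma}<|z|<1\}$. Let $\omega_i$ be the Kolmogorov $i$-width in $C[a,c]$ of the holomorphic functions bounded by $1$ on the disc. Then $\omega_i^{1/i}\to e^{-\gamma}$.

The number $s_i$ is the $i$-width in $L^2[a,c]$ of the unit ball of the Hardy space. This ball is uniformly bounded on each smaller concentric disc, and $\gamma$ depends continuously on the radius. Hence $\limsup s_i^{1/i}\le e^{-\gamma}$.

Conversely, take a holomorphic function bounded by $1$ on $\{|z|<\sqrt c\}$, and subtract its projection onto the first $i$ singular vectors. The remainder has Hardy norm at most $1$ and $L^2[a,c]$-norm at most $s_i$. For an integer $J$, its Taylor polynomial of degree $Ji$ approximates it within $O(c^{Ji/2})$ on $[a,c]$. By (\ref{nik}), $\omega_i\le C_Ji^2(s_i+c^{Ji/2})$. Choosing $J$ with $c^{J/2}<e^{-\gamma}$ gives $\liminf s_i^{1/i}\ge e^{-\gamma}$.\hfill$\Box$

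\begin{thebibliography}{99}
\bibitem{BBW} F. Balabdaoui, H. Besdziek and Y. Wang (2025). Parametric convergence rate of a non-parametric estimator in multivariate mixtures of power series distributions under conditional independence. arXiv:2509.05452.
\bibitem{BBW1} F. Balabdaoui, H. Besdziek and Y. Wang (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163.
\bibitem{Dem} J.-P. Demailly (1992). Regularization of closed positive currents and intersection theory. \emph{J. Algebraic Geom.} 1, 361--409.
\bibitem{DF} K. Diederich and J. E. Forn\ae ss (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. \emph{Duke Math. J.} 49, 931--936.
\bibitem{Ero} V. D. Erokhin (1968). Best linear approximations of functions analytically continuable from a given continuum into a given region. \emph{Russian Math. Surveys} 23(1), 93--135.
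\bibitem{FF} S. Favaro and S. Fortini (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.
\bibitem{GL} R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{HZ} P. Hall and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.
\bibitem{HMQ} Y. Han, U. Mart\'inez Le\'on and J. Qian (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
\bibitem{JPW} S. Jana, Y. Polyanskiy and Y. Wu (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
\bibitem{Kli} M. Klimek (1991). \emph{Pluripotential Theory}. Oxford University Press.
\bibitem{LV} O. Lehto and K. I. Virtanen (1973). \emph{Quasiconformal Mappings in the Plane}, 2nd ed. Springer.
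\bibitem{LT} N. Levenberg and B. A. Taylor (1984). Comparison of capacities in $\mathbb C^n$. \emph{Lecture Notes in Math.} 1094, 162--172. Springer.
\bibitem{Lindsay} B. G. Lindsay (1995). \emph{Mixture Models: Theory, Geometry and Applications}. IMS.
\bibitem{Mah} K. Mahler (1962). On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 341--344.
\bibitem{OT} T. Ohsawa and K. Takegoshi (1987). On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195, 197--204.
\bibitem{PW} Y. Polyanskiy and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\bibitem{Sic} J. Siciak (1981). Extremal plurisubharmonic functions in $\mathbb C^N$. \emph{Ann. Polon. Math.} 39, 175--211.
\bibitem{WL} X. Wang and Z. Li (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
\bibitem{Wid} H. Widom (1972). Rational approximation and $n$-dimensional diameter. \emph{J. Approx. Theory} 5, 343--361.
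\bibitem{Zak} V. P. Zakharyuta (1975). Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$. \emph{Math. USSR Sb.} 25, 350--364.
\bibitem{Zak2} V. P. Zakharyuta (2012). Transfinite diameter, Chebyshev constants, and capacities in $\mathbb C^n$. \emph{Ann. Polon. Math.} 106, 293--313.
\bibitem{ZV} Y. Zhang and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{thebibliography}

\end{document}
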